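# Simultaneous Feature and Sample Reduction for Sparse Support Vector Machines in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SIFS rule of Hong et al. (2019) shrinks a sparse support vector machine (SVM) by alternating sample screening and feature screening until neither makes progress. We ask how many rounds this synergy requires. SIFS itself can need linearly many, and its output cannot be computed in polylogarithmic parallel time unless P = NC. Nevertheless, a safe *superset* of its output can be obtained quickly. The reason is that the primal and dual optima cannot both use the full size of their safe balls: for some $s\in[0,1]$, they lie in copies of these balls shrunk by the factors $s$ and $1-s$. Branching on $s$ gives a safe rule that is never behind SIFS. For data of polynomially bounded range and fixed $\varepsilon>0$, it needs $O(\log(np))$ rounds to remove everything that SIFS ever removes with radii enlarged by $1+\varepsilon$. No enlargement is needed unless SIFS removes a feature that is both nearly active and nearly parallel to one specific vector. The bound does not depend on the regularization parameters, the smoothing parameter or the sample margins.

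## 1. Introduction

Sparse SVMs (Wang et al., 2006) combine a margin loss with an $\ell_1$ penalty. At the optimum, many features have weight zero, and many samples have a dual variable at an end of its range. Safe screening (El Ghaoui et al., 2012; Ogawa et al., 2014) certifies some of these *inactive* features and samples, so that they can be dropped without changing the model.

Shibagaki et al. (2016) observed that the two kinds of screening reinforce each other. Hong et al. (2019) built on this a static rule, SIFS, which starts from the solution at a neighboring parameter value. One *round* of SIFS triggers a sample test (ISS) and then a feature test (IFS), and rounds are repeated until nothing changes. They proved that the order of the tests does not affect the outcome, and they reported that three triggerings sufficed in their experiments. Each round is a pass over the data and, when the data are distributed, a synchronization. To our knowledge, however, only the trivial bound $O(\min\{n,p\})$ on the number of rounds is available, for $n$ samples and $p$ features.

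In this paper, we ask whether the benefit of the synergy can always be collected in a few rounds. Our results are as follows.

- **SIFS cannot do so** (Section 6). It may need $\Omega(n)$ rounds with $p=\Theta(n)$ and three nonzeros per sample. Unless P = NC, no fast parallel algorithm reproduces its output, even if it may lose a factor $\rho<\sqrt2$ in the radii.
- **The two radii share one budget** (Section 3). The primal and dual balls can be shrunk by factors that sum to one.
- **This coupling makes the number of rounds logarithmic** (Section 4). The resulting rule, **Co**upled **SIFS** (CoSIFS), overtakes the final output of SIFS in logarithmically many rounds under a regularity condition on the removed features. Without that condition, it loses only a factor $1+\varepsilon$ in the radii.

The hard data sets of Section 6 satisfy the regularity condition. On them, removing exactly what SIFS removes is inherently sequential, while safely removing at least as much is not. The results are theoretical, and we report no experiments. All proofs are in the appendix.

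**Notations:** $\|\cdot\|$ is the Euclidean norm, and $[\mathbf x]_{\mathcal J}$ is $\mathbf x$ with the entries outside $\mathcal J$ set to zero. The nonzero matrix $\bar{\mathbf X}\in\mathbb R^{p\times n}$ has columns $\bar{\mathbf x}_i=y_i\mathbf x_i$, rows $\bar{\mathbf x}^j$ and entries $x_{ji}$. Its *range* is $\Lambda=\|\bar{\mathbf X}\|_F^2/x_{\min}^2$, where $x_{\min}$ is the smallest nonzero $|x_{ji}|$. For entries in $\{0,\pm1\}$, $\Lambda$ is the number of nonzeros. A *variable* is a feature or a sample.

## 2. Basics and Motivations

Fix $\beta>0$ and $\gamma\in(0,1)$. We consider
$$\min_{\mathbf w\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\ell(1-\langle\bar{\mathbf x}_i,\mathbf w\rangle)+\frac\alpha2\|\mathbf w\|^2+\beta\|\mathbf w\|_1,\tag{P}$$
where $\ell(z)=\max_{0\le\vartheta\le1}(\vartheta z-\gamma\vartheta^2/2)$ is the smoothed hinge loss. The primal optimum $\mathbf w^*$ and the dual optimum $\theta^*\in[0,1]^n$ are characterized by
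$$\tfrac1n\bar{\mathbf X}\theta^*-\alpha\mathbf w^*\in\beta\,\partial\|\mathbf w^*\|_1,\tag{KKT-1}$$
$$(1-\gamma\theta^*_i-\langle\bar{\mathbf x}_i,\mathbf w^*\rangle)(\vartheta-\theta_i^*)\le0\quad\text{for all }i\text{ and all }\vartheta\in[0,1].\tag{KKT-2}$$
In particular, $w_j^*=0$ if $|\langle\bar{\mathbf x}^j,\theta^*\rangle|\le n\beta$. Likewise, $\theta_i^*=0$ if $\langle\bar{\mathbf x}_i,\mathbf w^*\rangle\ge1$, and $\theta_i^*=1$ if $\langle\bar{\mathbf x}_i,\mathbf w^*\rangle\le1-\gamma$.

We are given the optima $(\mathbf w^0,\theta^0)$ at a reference value $\alpha_0>\alpha>0$. Put
$$\delta=\frac{\alpha_0-\alpha}{2\alpha},\qquad \mathbf w^1=\frac{\alpha_0}{\alpha}\mathbf w^0=(1+2\delta)\mathbf w^0,\qquad \mathbf u=\frac1\gamma\mathbf 1-\theta^0 .$$
SIFS places $\mathbf w^*$ in the ball with center $(1+\delta)\mathbf w^0$ and radius $\delta\|\mathbf w^0\|$. It places $\theta^*$ in the ball with center $\theta^0-\delta\mathbf u$ and radius $\delta\|\mathbf u\|$. It slices each ball by fixing the coordinates already removed, and it removes a variable when one of the three conditions above holds on the whole slice.

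We write $\rho$-SIFS for the more cautious rule in which the radii of the slices are multiplied by $\rho\ge1$. We use non-strict inequalities in the tests. All our statements also hold for the strict version of ISS.

**Lemma 1.** *Let $\mathcal A$ and $\mathcal B$ be the features and samples currently retained by $\rho$-SIFS. Its tests are*
$$\begin{aligned}(1+\delta)\langle\bar{\mathbf x}_i,\mathbf w^0\rangle-\rho\delta\|\mathbf w^0\|\,\|[\bar{\mathbf x}_i]_{\mathcal A}\|&\ge1&&\Rightarrow\ \theta^*_i=0,\\ (1+\delta)\langle\bar{\mathbf x}_i,\mathbf w^0\rangle+\rho\delta\|\mathbf w^0\|\,\|[\bar{\mathbf x}_i]_{\mathcal A}\|&\le1-\gamma&&\Rightarrow\ \theta^*_i=1,\end{aligned}\tag{ISS}$$
$$\big|\langle\bar{\mathbf x}^j,\theta^0-\delta[\mathbf u]_{\mathcal B}\rangle\big|+\rho\delta\|[\mathbf u]_{\mathcal B}\|\,\|[\bar{\mathbf x}^j]_{\mathcal B}\|\le n\beta\ \Rightarrow\ w^*_j=0.\tag{IFS}$$
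*Every removed feature has $w^0_j=0$. A sample fixed at $0$ has $\theta^0_i=0$ and $\langle\bar{\mathbf x}_i,\mathbf w^1\rangle\ge1$. A sample fixed at $1$ has $\theta_i^0=1$ and $\langle\bar{\mathbf x}_i,\mathbf w^1\rangle\le1-\gamma$.*

A *run* is a list of distinct variables, each of which passes its test with $\rho=1$ once the variables listed before it are removed. The removals of SIFS, or of $\rho$-SIFS, form a run when listed chronologically. The conclusions of Lemma 1 hold along every run.

By Lemma 1, SIFS peels the bipartite graph of nonzero entries: a variable is removed when its retained neighbors carry little enough weight. Peeling can be slow, since a path is peeled only from its ends. It becomes fast if the thresholds are made more generous, but here that requires smaller safe regions. We therefore proceed in two steps.

**Step 1:** Show that the two balls can be shrunk, although we do not know how the shrinkage is divided between them.

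**Step 2:** Screen under each possible division, and show that every one of them yields fast peeling.

## 3. Estimate the Primal and Dual Optima Jointly

Let $\mathbf q=\bar{\mathbf X}^\top\mathbf w^1-\mathbf 1+\gamma\theta^0$. For $s,t\in[0,1]$, define
$$\mathcal W_s=\{\mathbf w:\ \|\mathbf w-\mathbf w^1\|^2+2s\delta\langle\mathbf w^0,\mathbf w-\mathbf w^1\rangle\le0\},$$
$$\Theta_t=\{\theta\in[0,1]^n:\ \gamma\|\theta-\theta^0\|^2+t\langle\mathbf q,\theta-\theta^0\rangle\le0\}.$$
Both families increase with their parameter. The set $\mathcal W_s$ is the primal ball of SIFS, shrunk by the factor $s$ toward its boundary point $\mathbf w^1$. The next lemma, with $\mathcal N$ the set of all samples, shows that $\Theta_t$ lies in the dual ball of SIFS shrunk by the factor $t$ toward $\theta^0$.

**Lemma 2.** *Fix a run, and let $\mathcal N$ be a set of samples that contains every sample not in the run. Then, for all $\theta\in\Theta_t$,*
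$$\|\theta-\theta^0\|^2+2t\delta\langle[\mathbf u]_{\mathcal N},\theta-\theta^0\rangle\le0 .$$

**Theorem 3** (Coupled estimation). *There is an $s\in[0,1]$ such that $\mathbf w^*\in\mathcal W_s$ and $\theta^*\in\Theta_{1-s}$.*

Thus at least one of the two radii of SIFS can always be halved.

## 4. The Proposed CoSIFS Screening Rule

### 4.1 Screening Within One Branch

A *branch* $(s,t)\in(0,1]^2$ works under the hypothesis that $\mathbf w^*\in\mathcal W_s$ and $\theta^*\in\Theta_t$. It keeps its own sets $\mathcal A$ and $\mathcal B$ of retained features and samples, which initially contain everything. A round consists of two steps.

- **Sample step.** Consider all $\mathbf w\in\mathcal W_s$ supported on $\mathcal A$. Remove $i$ if $\theta_i^0=0$ and $\langle\bar{\mathbf x}_i,\mathbf w\rangle\ge1$ for all of them, or if $\theta_i^0=1$ and $\langle\bar{\mathbf x}_i,\mathbf w\rangle\le1-\gamma$ for all of them.
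- **Feature step.** Consider all $\theta\in\Theta_t$ that agree with $\theta^0$ outside $\mathcal B$. Remove $j$ if $|\langle\bar{\mathbf x}^j,\theta\rangle|\le n\beta$ for all of them.

The feature step always considers $\theta^0$, so $\mathcal A$ always contains the support of $\mathbf w^0$. The extreme margins in the sample step are therefore
$$(1+(2-s)\delta)\langle\bar{\mathbf x}_i,\mathbf w^0\rangle\pm s\delta\|\mathbf w^0\|\,\|[\bar{\mathbf x}_i]_{\mathcal A}\|.\tag{1}$$

The feature step maximizes a linear function $\langle\mathbf x,\theta\rangle$ over a box intersected with a ball, whose center we call $\mathbf c$. A maximizer is the projection of $\mathbf c+\nu\mathbf x$ onto the box, for the largest $\nu\in[0,\infty]$ that keeps it in the ball. After one sum shared by all features, sorting finds this $\nu$ in $O(d\log d)$ operations for a feature with $d$ nonzeros. All tests within a step can be evaluated in parallel.

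### 4.2 The Proposed Rule by Branching on the Radii

---
**Algorithm 1** CoSIFS

1. **Input:** the reference pair $(\mathbf w^0,\theta^0)$ and a number $\varepsilon\in(0,1]$.
2. Set $\sigma=1+\varepsilon/8$ and $L=\lceil\log_\sigma(\Lambda/\varepsilon)\rceil$.
3. Set $k_l=\sigma^l$ for $|l|\le L$, and set $k_{-L-1}=0$ and $k_{L+1}=\infty$.
4. For $l=-L-1,\dots,L$, open the branch $s_l=1/(1+k_l)$, $t_l=1/(1+1/k_{l+1})$.
5. In each round, apply the sample step and then the feature step in every branch.
6. **Output** (at any time): the variables removed in all branches.
---

There are $O(\varepsilon^{-1}\log(2\Lambda/\varepsilon))$ branches, and they can share each pass over the data.

**Theorem 4.** *The following hold after every step of CoSIFS.*

*(i) Every output feature has $w^*_j=0$, and every output sample has $\theta_i^*=\theta_i^0\in\{0,1\}$.*

*(ii) The output contains every variable that SIFS, with ISS first, removes in the same number of steps.*

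### 4.3 The Number of Rounds

Let $j$ be a feature in a run, and let $\mathcal B$ be the set of samples not listed before it. We call $j$ *$\varepsilon$-regular* if
$$n\beta-|\langle\bar{\mathbf x}^j,\theta^0\rangle|\ \ge\ \varepsilon\,\delta\|[\mathbf u]_{\mathcal B}\|\,\|[\bar{\mathbf x}^j]_{\mathcal B}\|.\tag{2}$$
That is, its slack at the reference solution is at least an $\varepsilon$ fraction of the radius term in the test that removed it. To be irregular, a feature must be exceptional in three ways at once.

**Lemma 5.** *A feature $j$ in a run is $\varepsilon$-regular if any one of the following holds:*

*(a) $|\langle\bar{\mathbf x}^j,\theta^0\rangle|\le(1-\varepsilon)n\beta$;*

*(b) $|\langle\bar{\mathbf x}^j,[\mathbf u]_{\mathcal B}\rangle|\le(1-\varepsilon)\|[\bar{\mathbf x}^j]_{\mathcal B}\|\,\|[\mathbf u]_{\mathcal B}\|$;*

*(c) $j$ passes (IFS) with $\rho=1+\varepsilon$.*

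We can now state the main result. Let
$$T=\big\lceil 8\varepsilon^{-1}\ln\Lambda+1024\,\varepsilon^{-4}\ln(n+1)\big\rceil+1 .$$

**Theorem 6.** *Consider any data set, any parameter values and any run. If all features of the run are $\varepsilon$-regular, then CoSIFS outputs every variable of the run within $T$ rounds. If $H$ of them are not, then $(H+1)T$ rounds suffice.*

Taking the run of SIFS gives a guarantee with no loss. Taking the run of $(1+\varepsilon)$-SIFS and using Lemma 5(c) gives a guarantee with no assumption.

**Corollary 7.** *On every data set, CoSIFS removes within $T$ rounds every variable that $(1+\varepsilon)$-SIFS ever removes. For fixed $\varepsilon$ and $\Lambda\le(np)^{O(1)}$, we have $T=O(\log(np))$.*

The idea of the proof is to direct each nonzero entry from the variable listed earlier in the run to the one listed later. A sample can survive a step of branch $(s,t)$ only if its retained incoming weight exceeds $(1-s)/s$ times its outgoing weight. For a feature, the corresponding factor is $(1-t)/t$. When $s+t=1$, the product of these factors is exactly one, which is the borderline for geometric decay of the total weight. Regularity supplies a further constant factor, which pays for the grid on $s$ and makes the decay strict.

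**Remark 8.** The large constant in $T$ is needed only for small $\varepsilon$. If all features of the run are $\varepsilon$-regular with $\varepsilon>1/2$, then Algorithm 1 with $\sigma=\sqrt{2\varepsilon}$ needs at most $2\ln\Lambda/\ln(2\varepsilon)+2$ rounds. For $\varepsilon=1$, this is $2\log_2\Lambda+2$.

### 4.4 Discussion

The earlier work falls into two groups.

The first concerns screening. The alternation is due to Shibagaki et al. (2016), and its static form is due to Hong et al. (2019). Ndiaye et al. (2020) bound the number of *solver iterations* before screening identifies the active set, which is a different quantity. Safe regions derived from variational inequalities appear in Liu et al. (2014) and Wang et al. (2014), and $\Theta_1$ is a gradient-based ball of the kind used by Okumura et al. (2015). Adding a primal and a dual monotonicity inequality is also standard for saddle point problems. What we add is the reading of these inequalities as a division of the radii, the branching on this division, and the bound on the rounds.

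The second concerns graph peeling. Anderson and Mayr (1984) showed that the largest minimum degree of a subgraph can be approximated in parallel within any factor above two, and within no factor below two unless P = NC. Their geometric decay argument, versions of which appear in Barenboim and Elkin (2010) and Bahmani et al. (2012), is the model for our proof of Theorem 6. Their hardness theorem gives the barrier $\sqrt2$ in Section 6. CoSIFS avoids this barrier because a screening rule only has to be safe, and may remove variables that the peeling of SIFS retains.

## 5. CoSIFS for Multi-class Sparse SVMs

The $K$-class model of Hong et al. (2019) has the loss
$$\frac1n\sum_i\sum_{k\ne y_i}\ell(1-\langle\mathbf w_{y_i}-\mathbf w_k,\mathbf x_i\rangle).$$
Dividing its objective by $K-1$ gives an instance of (P) with $Kp$ features and the $n(K-1)$ columns $\mathrm{vec}(\mathbf x_i(\mathbf e_{y_i}-\mathbf e_k)^\top)$, $k\neq y_i$. The omitted dual coordinates $k=y_i$ are zero and contribute nothing to the balls, so the multi-class tests coincide with those of Lemma 1. All results of Sections 3 and 4 therefore apply, with $n$ replaced by $n(K-1)$ and $\Lambda$ by $2(K-1)\Lambda$.

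## 6. Worst-Case Data Sets

**Theorem 9.** *Let $\gamma=1/2$ and fix $\rho\in[1,\sqrt2)$. The following hold, even when we restrict attention to instances in which every feature of every run is $1$-regular.*

*(i) For all large $N$, there is an instance with $p=N+1$, $n=\Theta(N)$, $\Lambda=O(N)$ and at most three nonzeros per sample, on which $\rho$-SIFS eventually removes $2N$ variables. Each step of SIFS removes at most two variables, and the same is true of the branch $(1,1)$.*

*(ii) There are instances with $\Lambda=O(n)$ on which every branch with $s,t\ge1/2$ needs $\Omega(\log n)$ rounds to remove all that $\rho$-SIFS removes.*

*(iii) Suppose that an NC algorithm, given rational data, parameters and the exact reference pair, outputs a set that contains all that $\rho$-SIFS removes and is contained in what SIFS removes. Then P = NC. This holds even if $\Lambda$ is polynomially bounded.*

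On the instances in (i), SIFS needs $\Omega(n)$ rounds and CoSIFS needs $O(\log n)$. The statement about the branch $(1,1)$ shows that the gain comes from the coupling, and not merely from replacing the dual ball by $\Theta_1$. Algorithm 1 contains a branch with $s,t\ge1/2$, so (ii) shows that Corollary 7 has the right order for CoSIFS. Part (iii) with $\rho=1$ concerns the exact output of SIFS.

## 7. Conclusions

The alternation of SIFS can be linearly long and is inherently sequential unless P = NC. Coupling the primal and dual estimations gives a safe rule that collects the same reductions in logarithmically many rounds, at the cost of logarithmically many parallel branches. The guarantee is lossless for regular runs and loses a factor $1+\varepsilon$ in the radii in general. We do not know whether another rule can dispense with both regularity and this loss, or with the dependence on $\Lambda$.

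## Appendix A. Detailed Proofs

### A.1 Proof for Lemma 1

We use induction on the removals. Suppose that every variable removed so far has been fixed at its reference value. The center of the primal ball then vanishes on the removed features, so the primal slice keeps the radius $\delta\|\mathbf w^0\|$. Fixing $\theta_i=\theta^0_i$ lowers the squared dual radius by $\delta^2u_i^2$. Hence the dual slice has center $\theta^0-\delta[\mathbf u]_{\mathcal B}$ and radius $\delta\|[\mathbf u]_{\mathcal B}\|$. This gives (ISS) and (IFS).

By the Cauchy–Schwarz inequality, (IFS) implies $|\langle\bar{\mathbf x}^j,\theta^0\rangle|\le n\beta$, and so $w_j^0=0$.

Similarly, $|\langle\bar{\mathbf x}_i,\mathbf w^0\rangle|\le\|\mathbf w^0\|\,\|[\bar{\mathbf x}_i]_{\mathcal A}\|$. The first test in (ISS) therefore implies that $\langle\bar{\mathbf x}_i,\mathbf w^0\rangle$ and $\langle\bar{\mathbf x}_i,\mathbf w^1\rangle$ are both at least $1$. The second implies that both are at most $1-\gamma$. By (KKT-2) at $\alpha_0$, we have $\theta_i^0=0$ in the first case and $\theta_i^0=1$ in the second. ∎

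### A.2 Proof for Lemma 2

Let $\mathbf z=\theta-\theta^0$. Since $\gamma u_i=1-\gamma\theta_i^0$, we have
$$q_i-2\delta\gamma u_i=(1+2\delta)\big(\langle\bar{\mathbf x}_i,\mathbf w^0\rangle-1+\gamma\theta^0_i\big).$$
Hence (KKT-2) at $\alpha_0$ gives $q_iz_i\ge2\delta\gamma u_iz_i$ for every $i$.

If $i$ is in the run, Lemma 1 gives either $q_i\ge0$ and $z_i\ge0$, or $q_i\le0$ and $z_i\le0$. In both cases $q_iz_i\ge0$.

Using the first bound on $\mathcal N$ and the second outside $\mathcal N$, we obtain $\langle\mathbf q,\mathbf z\rangle\ge2\delta\gamma\langle[\mathbf u]_{\mathcal N},\mathbf z\rangle$. Substituting this into the definition of $\Theta_t$ proves the lemma. ∎

### A.3 Proof for Theorem 3

Put
$$\Delta\mathbf w=\mathbf w^*-\mathbf w^1,\quad\Delta\theta=\theta^*-\theta^0,\quad E_P=\alpha\|\Delta\mathbf w\|^2,\quad E_D=\tfrac\gamma n\|\Delta\theta\|^2 .$$
We have $\alpha_0\mathbf w^0=\alpha\mathbf w^1$ and $\partial\|\mathbf w^0\|_1=\partial\|\mathbf w^1\|_1$. Subtracting (KKT-1) at the two parameter values and using the monotonicity of the subdifferential gives
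$$\tfrac1n\langle\bar{\mathbf X}\Delta\theta,\mathbf w^*-\mathbf v\rangle\ge\alpha\langle\Delta\mathbf w,\mathbf w^*-\mathbf v\rangle\qquad\text{for }\mathbf v\in\{\mathbf w^0,\mathbf w^1\}.\tag{3}$$
From (KKT-2) at the two parameter values,
$$\langle\mathbf 1-\gamma\theta^*-\bar{\mathbf X}^\top\mathbf w^*,\Delta\theta\rangle\ \ge\ 0\ \ge\ \langle\mathbf 1-\gamma\theta^0-\bar{\mathbf X}^\top\mathbf w^0,\Delta\theta\rangle.\tag{4}$$

The two ends of (4) give $\frac1n\langle\bar{\mathbf X}\Delta\theta,\mathbf w^*-\mathbf w^0\rangle\le-E_D$. Since $\mathbf w^*-\mathbf w^0=\Delta\mathbf w+2\delta\mathbf w^0$, inequality (3) with $\mathbf v=\mathbf w^0$ yields
$$E_P+E_D\le-2\alpha\delta\langle\mathbf w^0,\Delta\mathbf w\rangle.\tag{5}$$
The first inequality in (4) reads $\langle\mathbf q+\gamma\Delta\theta+\bar{\mathbf X}^\top\Delta\mathbf w,\Delta\theta\rangle\le0$. Together with (3) for $\mathbf v=\mathbf w^1$, it yields
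$$E_P+E_D\le-\tfrac1n\langle\mathbf q,\Delta\theta\rangle.\tag{6}$$

If $E_P+E_D=0$, any $s$ works. Otherwise, let $s=E_P/(E_P+E_D)$. Multiplying (5) by $s$ gives $\mathbf w^*\in\mathcal W_s$, and multiplying (6) by $1-s$ gives $\theta^*\in\Theta_{1-s}$. ∎

### A.4 Proof for Theorem 4

(i) Take $s$ from Theorem 3, and choose $l$ with $k_l\le(1-s)/s\le k_{l+1}$. Then $s\le s_l$ and $1-s\le t_l$, so the hypothesis of branch $l$ is true. By induction and the KKT conditions, throughout this branch $\mathbf w^*$ is supported on $\mathcal A$, and $\theta^*$ agrees with $\theta^0$ outside $\mathcal B$. Every output variable has been removed in this branch.

(ii) Suppose that a branch retains a subset of what SIFS retains. We have $\mathcal W_s\subseteq\mathcal W_1$, and $\Theta_t\subseteq\Theta_1$ lies in the dual ball by Lemma 2. By Lemma 1, SIFS fixes its removed variables at their reference values. Hence the set examined in the next step of the branch lies in the slice examined by SIFS, and the inclusion of retained sets persists. ∎

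### A.5 Proof for Lemma 5

Let $r=\delta\|[\mathbf u]_{\mathcal B}\|\,\|[\bar{\mathbf x}^j]_{\mathcal B}\|$. If $j$ passes (IFS) with the factor $\rho\ge1$, then
$$r\le n\beta\qquad\text{and}\qquad n\beta-|\langle\bar{\mathbf x}^j,\theta^0\rangle|\ge\rho r-\delta|\langle\bar{\mathbf x}^j,[\mathbf u]_{\mathcal B}\rangle|.$$
The first inequality proves (a). The second proves (b) with $\rho=1$, and it proves (c) by the Cauchy–Schwarz inequality. ∎

### A.6 Proof for Theorem 6 and Remark 8

Fix a run and a branch $(s,t)$, and put $k_P=1/s-1$ and $k_D=1/t-1$. For members of the run, write $v\prec v'$ if $v$ is listed before $v'$. Sums involving $\prec$ or $\succ$ range over members of the run only.

Every sample in the run has $\theta_i^0\in\{0,1\}$. Let $n_c(v)$ be the number of samples $i\succ v$ with $\theta_i^0=c$, and define
$$\omega(v)=\big[(1+n_0(v))(1+n_1(v))\big]^{\lambda},\qquad\lambda=64/\varepsilon^3 .$$
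These weights do not increase along the run, and they lie in $[1,(n+1)^{2\lambda}]$.

For a feature $j$ with $n_c=n_c(j)\ge1$,
$$\sum_{i\succ j,\ \theta^0_i=c}\frac{\omega(i)}{\omega(j)}\le\sum_{l=1}^{n_c}\Big(\frac l{n_c+1}\Big)^\lambda\le\frac{n_c+1}{\lambda+1}\le\frac{\varepsilon^3}{32}\,n_c .$$
Since $u_i$ depends only on $\theta_i^0$, it follows that
$$\sum_{i\succ j}\frac{\omega(i)}{\omega(j)}u_i^2\le\frac{\varepsilon^3}{32}\sum_{i\succ j}u_i^2.\tag{7}$$

At the start of a step of the branch, define the retained incoming weights
$$a_i^2=\sum_{j\prec i,\ j\in\mathcal A}x_{ji}^2,\qquad a_j^2=\sum_{i\prec j,\ i\in\mathcal B}x_{ji}^2 .$$

**Lemma 10.** *If a member $v$ of the run is tested in this step and is not removed, then $a_v>0$. Moreover:*

*(i) if $v$ is a sample $i$, then $a_i^2>k_P\sum_{j\succ i}x_{ji}^2$;*

*(ii) if $v$ is an $\varepsilon$-regular feature $j$, then*
$$a_j^2>2\varepsilon k_D\sum_{i\succ j}x_{ji}^2\qquad\text{and}\qquad\Big(1-\frac\varepsilon8\Big)^2a_j^2\ge k_D\sum_{i\succ j}\frac{\omega(i)}{\omega(j)}x_{ji}^2 .$$

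*Proof.* Let $\mathcal N$ be the set of variables of the opposite kind that are not listed before $v$. Since $v$ is not removed, some point $\mathbf w$ or $\theta$ considered by the step violates its test. We introduce common notation for the three cases. For a feature, the sign is that of $\langle\bar{\mathbf x}^j,\theta\rangle$.

| $v$ | $\mathbf x$ | $m$ | $\mathbf z$ | $\mathbf g$ | $k$ |
|---|---|---|---|---|---|
| sample, $\theta^0_i=0$ | $-\bar{\mathbf x}_i$ | $\langle\bar{\mathbf x}_i,\mathbf w^1\rangle-1$ | $\mathbf w-\mathbf w^1$ | $-\delta\mathbf w^0$ | $k_P$ |
| sample, $\theta^0_i=1$ | $\bar{\mathbf x}_i$ | $1-\gamma-\langle\bar{\mathbf x}_i,\mathbf w^1\rangle$ | $\mathbf w-\mathbf w^1$ | $-\delta\mathbf w^0$ | $k_P$ |
| feature | $\pm\bar{\mathbf x}^j$ | $n\beta-\langle\mathbf x,\theta^0\rangle$ | $\theta-\theta^0$ | $-\delta[\mathbf u]_{\mathcal N}$ | $k_D$ |

Let $y=\|[\mathbf x]_{\mathcal N}\|$. In each case $\mathbf g$ is supported on $\mathcal N$, the vector $\mathbf z$ is supported on the variables retained by the branch, and
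$$\langle\mathbf x,\mathbf z\rangle>m,\qquad(1+k)\|\mathbf z\|^2\le2\langle\mathbf g,\mathbf z\rangle,\qquad m\ge\langle\mathbf x,\mathbf g\rangle+y\|\mathbf g\|\ge0.\tag{8}$$
The first inequality is the violation. The second is the definition of $\mathcal W_s$, or Lemma 2. The third is the test that $v$ passes in the run.

If $\mathbf g=0$, then $\mathbf z=0$, which contradicts (8). So we may put $\hat{\mathbf g}=\mathbf g/\|\mathbf g\|$ and $\mu=m/\|\mathbf g\|$. The second inequality in (8) says that $\|(1+k)\mathbf z-\mathbf g\|\le\|\mathbf g\|$. Taking the supports into account, we get
$$(1+k)\mu<\langle\mathbf x,\hat{\mathbf g}\rangle+\sqrt{y^2+a_v^2}\le\mu-y+\sqrt{y^2+a_v^2}.$$
Thus $\sqrt{y^2+a_v^2}>y+k\mu$, and so
$$a_v^2>2k\mu y\ge0.\tag{9}$$

Let $\mathbf x_\perp$ be the component of $[\mathbf x]_{\mathcal N}$ orthogonal to $\mathbf g$, and let $e=y+\langle\mathbf x,\hat{\mathbf g}\rangle$. Then $0\le e\le\min\{\mu,2y\}$, and
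$$\|\mathbf x_\perp\|^2=y^2-\langle\mathbf x,\hat{\mathbf g}\rangle^2=e(2y-e)\le2\mu y.\tag{10}$$

(i) By Lemma 1, $\mathbf g$ vanishes on the features of the run. Hence $\sum_{j\succ i}x_{ji}^2\le\|\mathbf x_\perp\|^2$, and the claim follows from (9) and (10).

(ii) Regularity gives $\mu\ge\varepsilon y$. Since $\sum_{i\succ j}x_{ji}^2\le y^2$, inequality (9) proves the first claim.

For the second, we sharpen (10) to $e(2y-e)\le(2-\varepsilon)\mu y$. If $e\ge\varepsilon y$, this follows from $e\le\mu$. If $e<\varepsilon y$, it follows from $e(2y-e)\le\varepsilon(2-\varepsilon)y^2$. Therefore $\|\mathbf x_\perp\|\le(1-\varepsilon/4)\sqrt{2\mu y}$.

Let $\mathbf D$ be the diagonal matrix with entries $\sqrt{\omega(i)/\omega(j)}\le1$ for $i\succ j$, and zero elsewhere. By (7), $\|\mathbf D\hat{\mathbf g}\|^2\le\varepsilon^3/32$. Using $y\le\sqrt{2\mu y}/\sqrt{2\varepsilon}$, we obtain
$$\|\mathbf D\mathbf x\|\le\|\mathbf x_\perp\|+y\|\mathbf D\hat{\mathbf g}\|\le\Big(1-\frac\varepsilon4+\frac\varepsilon8\Big)\sqrt{2\mu y}.$$
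Squaring and applying (9) proves the second claim. ∎

We turn to Theorem 6. First assume that every feature of the run that the branch still retains is $\varepsilon$-regular. Summing over pairs that the branch retains, define
$$\Phi=\sum_{j\prec i}\omega(i)x_{ji}^2,\qquad\Psi=\sum_{i\prec j}\omega(j)x_{ji}^2 .$$
We always have $\Phi\le(n+1)^{2\lambda}\Lambda x_{\min}^2$, and $\Phi<x_{\min}^2$ implies $\Phi=0$. We claim that $\Phi=0$ after $T-1$ rounds.

**Case 1: $-L\le l<L$.** Here $k_Pk_D=1/\sigma$. Multiply Lemma 10(i) by $\omega(i)$ and sum over the surviving samples. Since $\omega(j)\le\omega(i)$ for $j\succ i$, the value of $\Psi$ after the sample step satisfies $k_P\Psi\le\Phi$.

Next, multiply the second bound of Lemma 10(ii) by $\omega(j)$ and sum over the surviving features. The value $\Phi'$ after the feature step satisfies $k_D\Phi'\le(1-\varepsilon/8)^2\Psi$. Thus
$$\Phi'\le\sigma(1-\varepsilon/8)^2\,\Phi\le(1-\varepsilon/8)\,\Phi .$$
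The claim follows from $1-\varepsilon/8<\exp(-\varepsilon/8)$ and the choice of $T$.

**Case 2: $l=L$.** Here $k_P\ge\Lambda$. Since $a_i^2\le\Lambda x_{\min}^2$, Lemma 10(i) shows that a surviving sample has $x_{ji}=0$ for all $j\succ i$. Every retained feature of the run then has $a_j=0$ and is removed. So $\Phi=0$ after one round.

**Case 3: $l=-L-1$.** Here $k_D\ge\Lambda/\varepsilon$. By the first bound of Lemma 10(ii), a surviving feature has $x_{ji}=0$ for all $i\succ j$. Again $\Phi=0$ after one round.

Once $\Phi=0$, every retained sample of the run has $a_i=0$ and is removed in the next sample step. Every retained feature of the run then has $a_j=0$ and is removed in the following feature step. Hence $T$ rounds suffice in every branch.

For a general run, apply this argument to the prefix that ends just before the first irregular feature still retained by the branch. In round $T$, that feature also has $a_j=0$. It is therefore removed, because the assertion $a_v>0$ of Lemma 10 does not use regularity. After at most $H$ such phases no irregular feature is retained, and one more phase finishes the run.

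For Remark 8, take $\omega\equiv1$ and use the first bound of Lemma 10(ii) in Case 1. This gives $\Phi'\le\sigma\Phi/(2\varepsilon)=\Phi/\sqrt{2\varepsilon}$, starting from $\Phi\le\Lambda x_{\min}^2$. The other cases are unchanged. ∎

### A.7 Proof for Theorem 9

**The construction.** Fix rational numbers $\rho'\in(\rho,\sqrt2)$ and $\zeta>0$ with $\rho\zeta<1-\rho/\rho'$. Take a bipartite graph with sides $U$ and $V$, where $|U|=N\ge1$, and a rational $\tau\ge1$. Let
$$M=\big\lceil 2(\tau+\lceil\sqrt N\rceil)/\zeta\big\rceil,\qquad\delta=1/M,\qquad2\kappa=(1+\delta)\zeta-\delta\tau .$$
Then $\zeta/2\le2\kappa<\zeta<1$ and $M^2\kappa>\tau$.

The features are $\{0\}\cup V$. There are $M^2$ *anchor* samples with column $\kappa\mathbf e_0$, and each $i\in U$ is a sample with column $\zeta\mathbf e_0+\sum_{j\sim i}\mathbf e_j$. Thus $n=M^2+N$, and $\Lambda$ is at most a constant times the number of nonzeros. Set
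$$n\beta=\tau,\qquad\alpha_0=2\kappa(M^2\kappa-\tau)/n,\qquad\alpha=\alpha_0/(1+2\delta).$$

Let $\mathbf w^0=\mathbf e_0/(2\kappa)$, and let $\theta^0$ equal $1$ on the anchors and $0$ on $U$. The margins are $1/2$ on the anchors and $\zeta/(2\kappa)>1$ on $U$, and $\bar{\mathbf X}\theta^0=M^2\kappa\,\mathbf e_0$. So the KKT conditions hold at $\alpha_0$.

Neither SIFS nor any branch removes feature $0$, because $w^0_0\ne0$. Nor do they remove an anchor, because its margin at $\mathbf w^1$ exceeds $1-\gamma$. Every $j\in V$ has $\langle\bar{\mathbf x}^j,\theta^0\rangle=0$, and so is $1$-regular in any run by Lemma 5(a).

**The tests of SIFS.** Suppose that a vertex has $d$ retained neighbors, and that $N'$ samples of $U$ are retained. By Lemma 1, the tests of $\rho$-SIFS are
$$\rho\sqrt{\zeta^2+d}\le\tau\quad\text{on }U,\qquad2d+\rho\sqrt d\sqrt{M^2+4N'}\le\tau M\quad\text{on }V.$$
This has two consequences.

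- **(F1)** If $d\ge\tau^2$, both tests fail, even with $\rho=1$.
- **(F2)** If $d\le(\tau/\rho')^2$, both tests hold strictly.

For (F2), the first left side is at most $\rho\zeta+\tau\rho/\rho'<\tau$. The second is at most $\tau(2\tau+2\sqrt N+M\rho/\rho')\le\tau M(\zeta+\rho/\rho')<\tau M$.

**The tests of a branch.** Let $\tau=\rho'$, and let $(s,d_0)$ be $(1,2)$ or $(1/2,16)$. We claim that, for large $N$, a vertex with at least $d_0$ retained neighbors survives a step of any branch whose two parameters are at least $s$. By monotonicity of the regions, it suffices to consider the branch $(s,s)$.

For a sample, removal requires $s\sqrt{\zeta^2+d}\le\tau+(1-s)\zeta$ by (1). This fails in both cases, since $\tau<\sqrt2$ and $\zeta<1$.

For a feature, choose a constant $\xi$ with $\tau/d_0<\xi<s/\sqrt{d_0}$. Let $\theta$ equal $1-s\delta$ on the anchors, $\xi$ on $d_0$ retained neighbors, and $0$ elsewhere. We have $q_i=\delta$ on the anchors and $q_i=(1+2\delta)\zeta/(2\kappa)-1=O(1/M)$ on $U$. Hence
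$$\tfrac12\|\theta-\theta^0\|^2+s\langle\mathbf q,\theta-\theta^0\rangle=\tfrac12(d_0\xi^2-s^2)+O(1/M)<0 .$$
So $\theta\in\Theta_s$, while $\langle\bar{\mathbf x}^j,\theta\rangle=d_0\xi>n\beta$. This proves the claim.

**(i)** Take $\tau=\rho'$ and a path on $2N$ vertices. By (F2), $\rho$-SIFS removes vertices of degree at most one, and so eventually removes the whole path. By (F1) and the claim, SIFS and the branch $(1,1)$ can remove only the endpoints of the retained subpath.

**(ii)** Take $\tau=\rho'$ and a complete 16-ary tree of height $h=\Theta(\log n)$. By (F2), $\rho$-SIFS removes the whole tree. By the claim and induction, a vertex of height $l$ survives the first $l$ steps of any branch with $s,t\ge1/2$. In particular, the root survives $h$ steps.

**(iii)** For a graph $G$, let $D(G)$ be the largest minimum degree of a subgraph of $G$. We use the following theorem of Anderson and Mayr (1984); see also Greenlaw et al. (1995).

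> For any constant $c>1/2$, if an NC algorithm computes a number in $[cD(G),D(G)]$ for every graph $G$, then P = NC.

Let $G$ have $N$ vertices and at least one edge. Apply the construction with $U$ and $V$ two copies of its vertex set, joined according to the edges of $G$.

If $D(G)\ge\tau^2$, then by (F1) SIFS retains both copies of a subgraph of minimum degree $D(G)$.

If $D(G)\le(\tau/\rho')^2$, then $\rho$-SIFS removes all of $U\cup V$. Otherwise, at termination the vertices with a retained copy would induce a subgraph of $G$ with a vertex of degree at most $D(G)$, and its retained copy would pass its test by (F2).

Choose a rational $\eta>1$ with $(\eta\rho')^2<2$. Run the assumed algorithm in parallel for $\tau=1,\eta,\eta^2,\dots$, up to the first value exceeding $\rho'\sqrt N$. These $O(\log N)$ instances can be built in NC. Let $\tau$ be the first value for which the output contains $U\cup V$. It exists, and it is not $1$ because $D(G)\ge1$. By the two implications above,
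$$\tau^2/(\eta\rho')^2<D(G)<\tau^2 .$$
So $\tau^2/(\eta\rho')^2$ lies in $[cD(G),D(G)]$ with $c=(\eta\rho')^{-2}>1/2$, and P = NC. ∎

## References

R. Anderson and E. W. Mayr. A P-complete problem and approximations to it. Technical Report STAN-CS-84-1014, Stanford University, 1984.

B. Bahmani, R. Kumar, and S. Vassilvitskii. Densest subgraph in streaming and MapReduce. *Proceedings of the VLDB Endowment*, 5(5), 2012.

L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing*, 22, 2010.

L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization*, 8, 2012.

R. Greenlaw, H. J. Hoover, and W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

B. Hong, W. Zhang, W. Liu, J. Ye, D. Cai, X. He, and J. Wang. Scaling up sparse support vector machines by simultaneous feature and sample reduction. *Journal of Machine Learning Research*, 20, 2019. arXiv:1607.06996.

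J. Liu, Z. Zhao, J. Wang, and J. Ye. Safe screening with variational inequalities and its application to Lasso. In *ICML*, 2014.

E. Ndiaye, O. Fercoq, and J. Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.

K. Ogawa, Y. Suzuki, S. Suzumura, and I. Takeuchi. Safe sample screening for support vector machines. arXiv:1401.6740, 2014.

S. Okumura, Y. Suzuki, and I. Takeuchi. Quick sensitivity analysis for incremental data modification and its application to leave-one-out CV in linear classification problems. In *KDD*, 2015.

A. Shibagaki, M. Karasuyama, K. Hatano, and I. Takeuchi. Simultaneous safe screening of features and samples in doubly sparse modeling. In *ICML*, 2016.

J. Wang, P. Wonka, and J. Ye. Scaling SVM and least absolute deviations via exact data reduction. In *ICML*, 2014.

L. Wang, J. Zhu, and H. Zou. The doubly regularized support vector machine. *Statistica Sinica*, 16, 2006.
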